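# Bootstrapping Bootstrapped Networks: Slow Drift and Sudden Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The network bootstrap of Levin and Levina embeds a random dot product graph, resamples the estimated latent positions and draws a new graph from them. Its output can serve as its next input. We ask how long the resulting sequence of networks stays faithful to the original model, and how it fails. For sparse one-dimensional models with $n$ vertices and leading eigenvalue $\lambda$, failure is sudden. The latent distribution remains asymptotically correct for $(T_*+o(1))\lambda/\sqrt{\log n}$ rounds, with an explicit constant $T_*$. Two rounds later almost every vertex is isolated, and the network never recovers. The cause is a second-order bias of the spectral embedding, which turns rare fluctuations into runaway hubs. For dense models of any fixed dimension, the bootstrap tolerates any $o(n)$ number of rounds, and on the time scale $n$ the latent distribution evolves as a Fleming–Viot process.

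## 1 Introduction

Methods for generating synthetic data are often applied to their own output. Statisticians do this deliberately when they iterate the bootstrap (Hall and Martin, 1988). In machine learning it happens when generated data enter later training sets, and the resulting deterioration is called model collapse (Shumailov et al., 2024). For networks, a natural generator is the whole-network bootstrap of Levin and Levina (2019). They show that one round reproduces a dense $d$-dimensional random dot product graph with error $O((n^{-1/2}+n^{-1/d})\log n)$ in a Wasserstein distance on graphs. How many rounds can a network survive?

We give two answers. For sparse networks with $d=1$, we locate the time of failure, including its constant, and show that the passage from an accurate replicate to an almost empty graph takes at most two rounds (Theorem 1). For dense networks of any dimension, we show that errors accumulate only on the time scale $n$, and we identify the scaling limit (Theorem 2). Adding up one-round bounds would reach only $n^{1/\max(d,2)}/\log n$ rounds.

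The closest earlier work is the "infinity mirror" test of Aguinaga and Weninger (2016) and Sikdar et al. (2023), who repeatedly fit and sample graph models and compare their deterioration experimentally. Shao and Le (2024) analyze two rounds of a network bootstrap for bias correction. For independent data, recursive resampling typically loses the tails of a distribution and ends at a point mass (Shumailov et al., 2024; S. Athreya et al., 2026). Our sparse mechanism instead creates a tail. It ends in the localization of the leading eigenvector at a hub, a phenomenon known for a single graph (Martin et al., 2014; see also Krivelevich and Sudakov, 2003). Second-order eigenvector bias in a single graph is studied by Xie and Zhang (2024). We know of no earlier limit theorem for a growing number of rounds of a spectral network bootstrap.

### 1.1 Hubs in Sparse Networks

We begin with a heuristic. Suppose that edges have probabilities $\lambda x_ix_j/n$, and that the $x_i$ have first three moments $a$, $1$ and $b$. The spectral estimate of $x_i$ is roughly
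$$\hat x_i\approx \frac{Z_i}{1-d_i/\lambda^2},$$
where $Z_i$ has mean $x_i$ and variance $bx_i/\lambda$, and $d_i\approx a\lambda x_i$ is the degree. The denominator arises because a vertex raises the eigenvector entries of its neighbors, which in turn raise its own. Measuring time in units of $\lambda$ rounds, a large position therefore behaves like
$$dx=ax^2\,dt+\sqrt{bx}\,dW.$$

A typical vertex needs order $\lambda$ rounds to move. However, this diffusion explodes by a small time $t$ with probability about $\exp(-T_*^2/t^2)$. Among $n$ vertices, the first explosion should thus occur at $t=T_*/\sqrt{\log n}$, before the others have moved appreciably. The new hub then captures the leading eigenvector, and almost all other estimated positions fall to nearly zero.

### 1.2 Drift in Dense Networks

In a dense network, resampling the vertices is Wright–Fisher reproduction, which takes order $n$ rounds to alter a distribution. Embedding perturbs each position with variance and bias both of order $1/n$. The three effects act on the same time scale, and all three appear in the limit.

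Section 2 sets up the problem. Sections 3 and 4 treat sparse and dense networks, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mu(f)=\int f\,d\mu$. The Wasserstein 1-distance is $d_1$, and $\mathring d_1$ is its minimum over orthogonal transformations of one argument. The constant $C$ may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

### 2.2 The Iterated Network Bootstrap

The adjacency spectral embedding of a graph $A$ is $\operatorname{ASE}(A,d)=\hat U|\hat S|^{1/2}$, where $\hat S$ holds the $d$ eigenvalues of largest magnitude and $\hat U$ their unit eigenvectors. For $d=1$ we use the largest eigenvalue and a nonnegative eigenvector, as the Perron–Frobenius theorem permits.

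**Definition 1 (Iterated bootstrap).** Fix a distribution $F$ on $\mathbb R^d$ and a sparsity factor $\rho$. Draw $x^0_1,\dots,x^0_n$ i.i.d. from $F$. Round $k=0,1,2,\dots$ has three steps.

1. Draw a graph $A_k$ without loops, with independent edges of probabilities $\rho(x_i^k)^Tx_j^k$, clipped to $[0,1]$.
2. Let $\hat x_1^k,\dots,\hat x_n^k$ be the rows of $\rho^{-1/2}\operatorname{ASE}(A_k,d)$.
3. Set $x_i^{k+1}=\hat x^k_{\pi_k(i)}$, where the $\pi_k(i)$ are independent and uniform on $\{1,\dots,n\}$.

Let $\mu_k$ be the empirical distribution of $x_1^k,\dots,x_n^k$.

Thus $A_0$ is the observed random dot product graph and $A_1$ is the Levin–Levina replicate. We call $\pi_k(i)$ the *parent* of vertex $i$ of generation $k+1$, and its ancestor in generation $0$ its *founder*. The maps $\pi_k$ form the *genealogy*.

We measure accuracy by the distance from $\mu_k$ to $F$. Levin and Levina's Lemma 2 controls their distance between networks through this distance between latent distributions.

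### 2.3 Fleming–Viot Processes

A continuous process $(\nu_t)$ of probability measures is a *Fleming–Viot process with mutation operator* $\mathcal L_\nu$ if, for all smooth compactly supported $f$,
$$\nu_t(f)-\int_0^t\nu_s(\mathcal L_{\nu_s}f)\,ds$$
is a martingale with quadratic variation $\int_0^t\operatorname{Var}_{\nu_s}(f)\,ds$ (Fleming and Viot, 1979). Suppose that $\mathcal L$ is a diffusion generator with smooth compactly supported coefficients that do not depend on $\nu$. Then this property and the initial state determine the law of the process (Ethier and Kurtz, 1986, Sections 8.2 and 10.4).

## 3 Collapse of Sparse Networks

**Assumption 1.** The dimension is $d=1$. The distribution $F$ is fixed, has bounded support in $[0,\infty)$, and is scaled so that $\int x^2dF=1$. The quantity $\lambda=n\rho$ satisfies $\log^4n\le\lambda=n^{o(1)}$.

Put $a=\int x\,dF$ and $b=\int x^3dF$. With $B$ denoting the Beta function, define
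$$T_*=\sqrt{\frac{B(1/3,1/3)^3}{27\,ab}}\approx\frac{2.348}{\sqrt{ab}},\qquad k_*=\frac{T_*\lambda}{\sqrt{\log n}}.$$
Let $N_k$ be the number of non-isolated vertices of $A_k$.

**Theorem 1.** *Under Assumption 1, there is a random round $\tau$ such that, in probability,*
$$\frac{\tau}{k_*}\to1,\qquad \max_{k\le\tau}d_1(\mu_k,F)\to0,\qquad \sup_{k\ge\tau+2}\frac{N_k}{n}\to0.$$

The proof is in Appendix B. The latent distribution gives no warning of the collapse, since it is asymptotically correct up to and including round $\tau$.

**Example 1 (Erdős–Rényi graphs).** Here $a=b=1$, and collapse occurs after about $2.348\,\lambda/\sqrt{\log n}$ rounds. The model has no heterogeneity, so the hubs are produced entirely by the bootstrap.

**Example 2 (Beta positions).** Levin and Levina's experiments use the $\operatorname{Beta}(2,3)$ distribution. After rescaling, $ab=8/7$, so the sparse version of that model has $T_*\approx2.196$.

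Since $k_*=o(\lambda)$, the next result shows that the early collapse is due to the choice of estimator.

**Proposition 1.** *Under Assumption 1, replace the embedding by the estimates $d_i/(\sum_jd_j)^{1/2}$, where the $d_i$ are the degrees. Then $\max_{k\le k_n}d_1(\mu_k,F)\to0$ in probability whenever $k_n=o(\lambda)$.*

## 4 Drift of Dense Networks

Now let $\rho=1$ and let $d$ be any fixed dimension. In each round we apply to the embedding the orthogonal transformation that brings it closest, in Frobenius norm, to the positions that generated the graph. This does not change the law of the networks.

For a distribution $\mu$, define
$$\Delta=\int xx^Td\mu,\qquad q(x)=\int x^Ty(1-x^Ty)\,\mu(dy),\qquad V=\int q(x)xx^Td\mu,$$
and let $\Gamma$ solve $\Gamma\Delta+\Delta\Gamma=\int\|x\|^2xx^Td\mu$. Set
$$\Sigma(x,\mu)=\Delta^{-1}\Big(\int x^Ty(1-x^Ty)\,yy^T\mu(dy)\Big)\Delta^{-1},$$
$$\psi(x,\mu)=\Delta^{-1}\big(q(x)\Delta^{-1}-\|x\|^2I-\Delta^{-1}V\Delta^{-1}+\Gamma\big)x.$$
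The matrix $\Sigma$ is the covariance in the central limit theorem of A. Athreya et al. (2016). The vector $\psi/n$ is the leading bias of the embedding.

Let $\mathcal D_\delta$ be the set of distributions with $\Delta\succeq\delta I$ and $\delta\le x^Ty\le1-\delta$ on their support. For $\mu\in\mathcal D_\delta$ and $x\in\operatorname{supp}\mu$, both $\psi$ and $\sigma=\Sigma^{1/2}$ are smooth functions of $x$ and of the vector $m(\mu)$ of moments of order at most four. To define them everywhere, we multiply them, and the monomials defining $m$, by smooth compactly supported cutoffs equal to one on this set.

**Theorem 2.** *Let $F\in\mathcal D_{2\delta}$, and let $\zeta$ be the first $k$ with $\mu_k\notin\mathcal D_\delta$.*

1. *For all $t>0$, $\limsup_nP(\zeta\le nt)\le Ct^{1/3}$.*
2. *The chain can be redefined after $\zeta$ so that $(\mu_{\lfloor nt\rfloor})_{t\ge0}$ converges in law, in the Skorokhod topology, to a Fleming–Viot process started at $F$ with mutation operator*
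$$\mathcal L_\mu f=\psi(\cdot,\mu)^T\nabla f+\tfrac12\operatorname{tr}\big(\sigma(\cdot,\mu)^2\,\nabla^2f\big).$$

**Corollary 1.** *In this setting, if $k_n=o(n)$, then $\max_{k\le k_n}\mathring d_1(\mu_k,F)\to0$ in probability. If the expected degree $x^T\int y\,dF$ is not $F$-almost surely constant, then $k_n=o(n)$ is also necessary.*

The proofs are in Appendix C. Although the one-round error bound deteriorates with $d$, the admissible order of the number of rounds does not.

## 5 Discussion and Conclusion

A network bootstrap that is accurate in each round can fail in two quite different ways under iteration. Dense networks drift like a neutral population with mutation. Sparse networks are destroyed by a large deviation, before typical estimation errors have had time to accumulate.

Our results have limits. Theorem 1 covers only $d=1$ and subpolynomial degrees. In higher dimensions a growing hub can have negative inner products with other positions, so clipping should affect the constant. Theorem 2 describes the actual bootstrap only until it leaves $\mathcal D_\delta$, after which we expect clipping to act as a reflecting boundary. We report no simulations, and the error terms in Theorem 1 decay slowly, so its constant should not be read as a prediction for small networks.

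## Appendix A. Technical Results

We use four standard inequalities.

* Let $N$ be symmetric, with independent centered entries bounded by one, and let each row have total variance at most $s^2$. Then $P(\|N\|>Cs+t)\le ne^{-t^2/C}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
* A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10).
* If $Y_k\ge0$ and $E[Y_{k+1}\mid\mathcal F_k]\le Y_k+e_k$ with $e_k\ge0$, then $P(\sup_kY_k\ge y)\le(EY_0+\sum_kEe_k)/y$. We call this the maximal inequality.
* If $Z$ is a sum of independent Bernoulli variables with weights $w_j\ge0$, Bernstein's inequality gives, w.o.p.,
$$|Z-EZ|\le\sqrt{\|w\|_\infty EZ}\,\log n+\|w\|_\infty\log^2n.\tag{1}$$

In Appendices A and B, Assumption 1 holds and $\ell=\sqrt{\log n}$. Fix small $\gamma,\delta>0$. Constants $C$ do not depend on them. Terms $o(1)$ are deterministic and uniform over the states considered.

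Consider one round started from $x\in[0,\infty)^n$. Let $(\theta,u)$ be the Perron eigenpair of the graph $A$, so that $\hat x=\sqrt{\theta/\rho}\,u$. Write $M=\max_ix_i$ and $\hat M=\max_i\hat x_i$. Call $x$ *regular* if

* its first three empirical moments are within $\ell^{-1/9}$ of $a$, $1$ and $b$;
* at most $n^{1-\gamma}$ of its entries exceed $\ell$;
* $M\le\lambda^{26}$.

Call it *mild* if also $M\le\delta\lambda$. For regular $x$ there is no clipping, and (1) gives, w.o.p.,
$$d_i=\lambda\big(ax_i+o(1)(1+x_i)\big)\quad\text{for all }i.\tag{2}$$
Setting $O(n^{1-\gamma})$ entries to zero changes the moments by $n^{-\gamma+o(1)}$. Lemmas 1 and 2 use only that the moment errors are $o(1)$, so they also apply after this operation.

**Lemma 1.** *If $x$ is mild, then w.o.p. $\theta=\rho\|x\|^2+O(1)$, all other eigenvalues have modulus at most $C\sqrt{\lambda M}\le\theta/2$, and*
$$\sqrt\rho\,x^Tu=\sqrt\theta\,\big(1+O(1/\lambda)\big).$$
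*The weights $w=u/(\rho x^Tu)$ satisfy*
$$\frac1n\sum_{j:\,x_j\le\ell}x_j(\lambda w_j)^2=b+o(1).\tag{3}$$

*Proof.* Put $N=A-\rho xx^T$, $e=x/\|x\|$ and $\Lambda=\rho\|x\|^2=\lambda(1+o(1))$. The diagonal of $N$ is $n^{-1+o(1)}$. The norm bound gives $\|N\|\le C\sqrt{\lambda M}$, and Weyl's inequality bounds the other eigenvalues.

Bounded third moments give $E\|Ne\|^2\le C\lambda$, so convex concentration gives $\|Ne\|\le C\sqrt\lambda$. By (1), $|e^TNe|\le1$. Write $u=(e^Tu)e+u_\perp$. Projecting $Au=\theta u$ onto $e^\perp$ and onto $e$ gives
$$\|u_\perp\|\le\frac{\|Ne\|}{\theta-\|N\|}\le\frac C{\sqrt\lambda},\qquad(\theta-\Lambda-e^TNe)\,e^Tu=e^TNu_\perp=O(1).$$
Hence $e^Tu=1-O(1/\lambda)$ and $\theta=\Lambda+O(1)$. Also $\|\Lambda w-x\|^2\le Cn/\lambda$, which implies (3) because $\ell/\lambda\to0$. ∎

The next proof uses the leave-one-out technique, as in Abbe et al. (2020), but retains the feedback term.

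**Lemma 2.** *Let $x$ be mild.*

*(a) W.o.p., $\hat M\le CM$. If $M\le\ell$, then also $\max_i|\hat x_i-x_i|\le C/\ell$.*

*(b) Fix $K$ and suppose $x_i\le K\ell$. There is a variable $Z_i\ge0$ with mean $x_i$, with second and fourth central moments at most $Cx_i/\lambda$, and with*
$$\log Ee^{s(Z_i-x_i)}\le(b+o(1))\frac{s^2x_i}{2\lambda}\qquad(0\le s\le K\ell),$$
*such that w.o.p. $(1-C/\lambda)Z_i\le\hat x_i\le(1+\varepsilon_i)Z_i$, where*
$$\lambda\varepsilon_i=\big(a+C\sqrt{M/\lambda}+o(1)\big)x_i+C.$$

*Proof.* Let $A'$ be $A$ with the edges at $i$ removed. Let $u'$ and $w$ be its Perron vector and weights, to which Lemma 1 applies. Let $\alpha$ be column $i$ of $A$, and put $Z_i=\alpha^Tw$. Since $\alpha$ is independent of $A'$ and $w_i=0$, we have $E[Z_i\mid A']=x_i$.

Let $R$ act as $(\theta-A')^{-1}$ on the orthogonal complement of $u'$, and as zero on $u'$. With $e_i$ the $i$-th basis vector, the eigenvalue equation gives $(\theta-A')(u-u_ie_i)=u_i\alpha$. We obtain the orthogonal decomposition
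$$u=u_ie_i+\omega u'+u_iR\alpha,\qquad\omega\ge0.$$
By Lemma 1 and (2), $\|R\alpha\|^2\le C\delta\le1$. Hence $1-\omega\le2u_i^2$ and $\|u-u'\|\le Cu_i$, so
$$\lambda w_j\le C(\hat x_j+\hat x_i).\tag{4}$$
Substituting the decomposition into $\theta u_i=\alpha^Tu$ and using Lemma 1 gives
$$\hat x_i=\omega\big(1+O(1/\lambda)\big)\frac{Z_i}{1-y_i},\qquad0\le y_i=\frac{\alpha^TR\alpha}{\theta}\le\big(1+C\sqrt{M/\lambda}\big)\frac{d_i}{\theta^2}\le\frac12.\tag{5}$$

By (1), (4) and (5), $\hat x_i\le C(x_i+\hat M\log^2n/\lambda)$ for every $i$. Therefore $\hat M\le CM$ and $\hat x_j\le C(x_j+\log^2n)$ for every $j$. In particular, $\omega\ge1-n^{-1+o(1)}$. The bounds on $\hat x_i$ in (b) now follow from (2) and (5). If $M\le\ell$, then $\|w\|_\infty\le C\ell/\lambda$, and (1) completes (a), since $\lambda\ge\ell^8$.

For the remaining claims, note that
$$\log E\big[e^{s(Z_i-x_i)}\mid A'\big]\le\frac{s^2x_i}{2\lambda}\cdot\frac1n\sum_jx_j(\lambda w_j)^2e^{sw_j}.$$
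By (4), $w_j\le C$ for all $j$, and $w_j\le C\log^2n/\lambda$ when $x_j\le\ell$. So the indices with $x_j\le\ell$ contribute $b+o(1)$ to the average, by (3). The others contribute at most $Cn^{-\gamma}\lambda^3e^{CK\ell}=o(1)$. The same calculation bounds the variance, and $w_j\le C$ then bounds the fourth moment. These properties of $w$ depend only on $A'$ and hold w.o.p. When they fail, redefine $Z_i=x_i$. ∎

Larger hubs can close the spectral gap. We handle them using positivity.

**Lemma 3.** *Let $x$ be regular. Let $S$ contain $\{i:x_i>\ell\}$, with $|S|\le2n^{1-\gamma}$. Let $A'$ be $A$ with all edges at $S$ removed, let $w$ be its weights, and put $Z_i=\sum_jA_{ij}w_j$ for $i\in S$. W.o.p., $\theta\ge\lambda/2$ and*
$$\|w\|_\infty\le C\ell/\lambda,\qquad\frac1n\sum_jx_j(\lambda w_j)^2=b+o(1).\tag{6}$$
*Moreover, w.o.p., $\hat M\le\lambda^{650}$ implies the following.*

*(a) $M\le C\lambda$.*

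*(b) All but $\lambda^C|S|$ vertices satisfy $|\hat x_j-x_j|\le C/\ell$.*

*(c) Every $i\in S$ with $x_i\ge1/4$ satisfies $Z_i=(1+o(1))x_i$ and*
$$\hat x_i\ge Z_i+\frac{(a-o(1))x_i^2-Cx_i}{\lambda}.$$

*Proof.* Let $(\theta',u')$ be the Perron pair of $A'$ and $x'=\sqrt{\theta'/\rho}\,u'$. Lemmas 1 and 2(a) apply to $A'$. They give (6) and $\theta\ge\theta'=\lambda(1+o(1))$.

Split $u=u_S+\bar u$ into its parts on and off $S$. Then $(\theta-A')\bar u=f$, where $f\ge0$ is the restriction of $Au_S$ to $S^c$. Put $\epsilon=\|u_S\|$. If $\hat M\le\lambda^{650}$, then
$$\epsilon\le C\hat M\sqrt{|S|/n}\le n^{-\gamma/3},\qquad\|f\|\le\theta\epsilon.$$
Taking the inner product of $(\theta-A')\bar u=f$ with $\bar u$ gives $\theta\le(1+3\epsilon)\theta'$. Since $\max_id_i\le\theta^2$, (2) yields (a).

The component of $\bar u$ orthogonal to $u'$ has norm at most $2\epsilon$. Thus $\|u-u'\|\le C\epsilon$ and $\|\hat x-x'\|\le C\hat M\sqrt{|S|}$. Together with Lemma 2(a) for $x'$, this proves (b).

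For (c), iterate $\bar u=(A'\bar u+f)/\theta\ge A'\bar u/\theta$. With $r=\lceil\log^2n\rceil$, the spectral gap of $A'$ gives, entrywise,
$$\bar u\ge(A'/\theta)^r\bar u+f/\theta\ge(1-n^{-\gamma/4})u'-n^{-10}+f/\theta.$$
Sum this over the $d_i'=(a+o(1))\lambda x_i$ neighbors of $i$ outside $S$. Each has $f_j\ge u_i$. After rescaling by Lemma 1,
$$\hat x_i\ge(1-C/\lambda)Z_i+\frac{d_i'}{\theta^2}\hat x_i-n^{-8}.$$
By (1) and (6), $Z_i=(1+o(1))x_i$. Hence $\hat x_i\ge(1-o(1))x_i$, and substituting this on the right proves (c). ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

Define
$$\tau=\min\{k:\hat M_k>(M_k\vee\lambda)^{25}\}.$$
We apply the w.o.p. conclusions of Appendix A at most polynomially many times, so w.h.p. they all hold. Expectations below are restricted to that event, by setting the process concerned to zero after any failure.

Lemma 3 has two consequences while the states are regular.

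**(H1)** If $k<\tau$, then $M_k\le C\lambda$, and hence $M_{k+1}\le\lambda^{26}$.

**(H2)** There is $J=J(\delta)$ such that, if a vertex of generation $k$ has position above $\delta\lambda$ and has a descendant $J$ generations later, then $\tau\le k+J$.

For (H2), Lemma 3(c) multiplies the position along the line of descent by at least $1+a\delta/2$ in each round before $\tau$. This eventually contradicts (H1).

### B.1 The optimal tilt

We use the exponential tilting method of Freidlin and Wentzell (1984). For $\kappa>0$, let $s(x)>0$ solve
$$a\,s\,x^2+\tfrac b2s^2x=\kappa\ell^3,\tag{7}$$
and put
$$v(x)=ax^2+bs(x)x=\sqrt{a^2x^4+2b\kappa\ell^3x}.$$
Both $s(x)$ and $s(x)^2x$ are decreasing. Also $s(x)=\ell p(x/\ell)$ for a function $p$ that does not depend on $n$.

The substitution $y=rt$, $z=r(1-t)$ shows that $\{y,z\ge0:yz(y+z)\le1\}$ has area $\frac12B(1/3,1/3)$. Put $\beta=B(1/3,1/3)(4ab)^{-1/3}$. Rescaling this area, and then differentiating in $\kappa$, gives
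$$\int_0^\infty s\,dx=\beta\kappa^{2/3}\ell^2,\qquad\int_0^\infty\frac{dx}{v}=\frac{2\beta}{3\kappa^{1/3}\ell}.$$
For $T>0$, the choice $\kappa_T=(2\beta/3T)^3$ therefore yields
$$\int_0^\infty\frac{dx}v=\frac T\ell,\qquad\int_0^\infty p-\kappa_TT=\frac{4\beta^3}{27T^2}=\frac{T_*^2}{T^2}.\tag{8}$$

For fixed $\eta>0$, let $\Phi(x)=\int_0^xs(y+\eta\ell)\,dy$. This function is increasing and concave, with $\Phi'=O(\ell)$. Suppose $x$ is mild and $x_i\le K\ell$. Concavity, Lemma 2(b) and (7) give
$$Ee^{\Phi(\hat x_i)}\le\exp\Big\{\Phi(x_i)+\big(1+C\sqrt{M/\lambda}+o(1)\big)\frac{\kappa\ell^3}\lambda\Big\},\tag{9}$$
where $C$ depends only on $F$.

### B.2 Accuracy until $\tau$

**Lemma 4.** *There is $\gamma_0=\gamma_0(F)>0$ such that the following holds for $\gamma<\gamma_0$ and all small $\delta$. W.h.p., $x^k$ is regular and $d_1(\mu_k,F)=o(1)$ for all $k\le\tau\wedge2k_*$.*

*Proof.* The initial state is regular w.h.p. Fix an integer $L$. Run the chain until the first irregular state, the time $\tau\wedge2k_*$, or the completion of $L$ non-mild rounds. We first show that w.h.p. every state reached, including the last, is regular.

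Color vertices as follows, with colors inherited by all descendants. In a non-mild round, an uncolored vertex turns blue if it is an exception in Lemma 3(b), applied with $S=\{i:x_i>\ell\}$. In any round, a vertex that is still uncolored turns red if its estimate exceeds $\ell$. Uncolored vertices thus have positions at most $\ell$.

*Red vertices.* Since $p(y)\le\kappa/(ay^2)$, we have $\int_0^1p\ge\beta\kappa^{2/3}-\kappa/a$. We can therefore choose $\kappa$ and then $\eta$ so small that
$$\gamma_0:=\int_0^1p(y+\eta)\,dy-4\kappa T_*>0.$$
Give weight $e^{\Phi(x_i)}$ to uncolored vertices, $e^{\Phi(\ell)}$ to red ones and zero to blue ones. The initial total is $n^{1+o(1)}$, and resampling preserves its conditional mean. A mild round multiplies that mean by at most $\exp(2\kappa\ell^3/\lambda)$, by (9). A non-mild round multiplies it by at most a constant. By the maximal inequality, w.h.p. there are never more than $n^{1-\gamma_0+o(1)}$ red vertices.

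*Blue vertices.* Each non-mild round creates at most $\lambda^C$ times as many blue vertices as there are colored ones. The number of descendants of each such batch is a martingale, so w.h.p. it never grows by a factor greater than $\lambda$. There are at most $L$ batches and $\lambda=n^{o(1)}$. Hence the number of colored vertices stays below $n^{1-\gamma}$.

*Moments.* Let $o_i^k$ be the position of the founder of vertex $i$, and put
$$D_k=\frac1n\sum_{i\text{ uncolored}}|x_i^k-o_i^k|^4.$$
Consider a mild round and an uncolored vertex with $h=|x_i-o_i|\le\ell$. Since $x_i\le h+C$, Lemma 2(b) gives
$$E|\hat x_i-o_i|^4\le E\big(|Z_i-o_i|+\varepsilon_iZ_i\big)^4\le h^4+C(1+h^5)/\lambda.$$
Thus $E[D_{k+1}\mid\mathcal F_k]\le(1+C\ell/\lambda)D_k+C/\lambda$. In a non-mild round the corresponding bound is $8D_k+C\ell^{-4}$. The product of the multiplicative factors is bounded, and the additive terms sum to $O(1/\ell)$. So w.h.p. $\max_kD_k\le\ell^{-1/2}$.

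Let $G_k$ be the empirical distribution of the $o_i^k$. For bounded $f$, $G_k(f)$ is a martingale, and Doob's inequality gives
$$E\max_{k\le2k_*}|G_k(f)-F(f)|^2\le C\|f\|_\infty^2\lambda/n.\tag{10}$$
Apply this to the first three powers and to indicators of half-lines. By (H1), colored vertices contribute at most $n^{-\gamma+o(1)}$ to the moments. It follows that the moment errors and $d_1(\mu_k,F)$ are $O(\ell^{-1/8})$. All three conditions of regularity hold.

*Removing the limit $L$.* In a non-mild state, the largest position has a descendant $J$ generations later with conditional probability at least $2^{-J}$. By (H2), the probability of completing $L$ non-mild rounds before $\tau\wedge2k_*$ is at most $(1-2^{-J})^{\lfloor L/(J+1)\rfloor}+o(1)$. Let $L\to\infty$. ∎

### B.3 The lower bound on $\tau$

Fix $T<T_*$ and take $\kappa=\kappa_T$. By (8), we can choose $\eta$ small and $K$ large so that
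$$\Phi(K\ell)/\ell^2-\kappa T>1.$$
Stop at the first state that is irregular or has $M_k>K\ell$. Until then, (9) shows that
$$\sum_i\exp\{\Phi(x_i^k)-(1+o(1))k\kappa\ell^3/\lambda\}$$
is a supermartingale with initial value $n^{1+o(1)}$. Since $e^{\ell^2}=n$, the maximal inequality shows that w.h.p. the level $K\ell$ is not crossed by round $T\lambda/\ell$. By Lemma 2(a), $\tau$ cannot occur while $M_k\le K\ell$, and by Lemma 4 irregularity does not come first. Thus $\tau\ge T\lambda/\ell$ w.h.p.

### B.4 The upper bound on $\tau$

Fix $T\in(T_*,3T_*/2)$ and $\epsilon\in(0,1/4)$. Put $\kappa=\kappa_T$, $I=T_*^2/T^2<1$ and $k_1=\lfloor(1+\epsilon)T\lambda/\ell\rfloor\le2k_*$. Choose $\gamma<\gamma_0$ with $I<1-3\gamma$, and then choose $\delta$ small.

*Choosing lines of descent.* Two given vertices of generation $k_1$ share a founder with probability at most $k_1/n$. Among $\lfloor n^{1-\gamma/2}\rfloor$ given vertices, therefore, w.h.p. all but a vanishing fraction have distinct founders. Also $F([1/2,\infty))>0$. So w.h.p. there are $\lfloor n^{1-\gamma}\rfloor$ disjoint lines of descent from generation $0$ to generation $k_1$, each starting at a position of at least $1/2$. Condition on the genealogy and on $x^0$, and fix such lines.

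In each round, apply Lemma 3 with $S$ consisting of the vertices on these lines and all vertices above $\ell$. Let $\Omega$ be the event that $\tau>k_1$, all states through $k_1$ are regular, and all the conclusions of that lemma hold. By Lemma 4, it suffices to prove $P(\Omega)\to0$.

*Changing measure.* For line $i$, write $z_k$ for its position and $Z_k$ for its variable in Lemma 3. Define
$$L_i=\prod_{k<k_1}\frac{\exp(s(z_k)Z_k)}{E[\exp(s(z_k)Z_k)\mid\mathcal F_k,A_k']}.$$
The product stops as soon as the state is irregular, (6) fails, $z_k\notin[1/4,\delta\lambda]$, or the partial product exceeds $n^{1-2\gamma}$. Let $Q_i$ have density $L_i$.

Before stopping, $s(z_k)\le C\ell^{3/2}$, so $s(z_k)\|w\|_\infty=o(1)$. Tilting the independent Bernoulli summands and using (6), we have under $Q_i$
$$Z_k=z_k+(b+o(1))\frac{s(z_k)z_k}\lambda+\xi_k,\tag{11}$$
where $\xi_k$ is a martingale difference with conditional variance at most $Cz_k/\lambda$. Put $c(x)=\frac b2s(x)^2x\le\kappa\ell^3$. Under $Q_i$, the logarithm of the $k$-th factor has conditional mean $(1+o(1))c(z_k)/\lambda$ and variance at most $C\ell^3/\lambda$. The factor itself has conditional mean at most $2$.

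The last bound and the stopping rule give $EL_i^2=E_{Q_i}L_i\le C\lambda n^{1-2\gamma}$. Given $\mathcal F_k$ and $A'_k$, distinct lines use disjoint sets of edges, so $EL_iL_j=1$ for $i\ne j$. The average $\bar L$ of the $L_i$ thus has mean one and variance at most $C\lambda n^{-\gamma}$. Hence
$$P(\Omega)\le E[\bar L1_\Omega]+E|\bar L-1|\le\max_iQ_i(\Omega)+o(1).\tag{12}$$

*The tilted line explodes.* Since $v(z)\ge\ell z/C$, Lemma 3(c) and (11) give, on $\Omega$ and before stopping,
$$z_{k+1}\ge z_k+\xi_k+(1-o(1))v(z_k)/\lambda.$$
Here $|\xi_k|=o(z_k)$ and $v(z_k)/\lambda\le C\delta z_k$. Let $g(x)=\lambda\int_0^xdy/v(y)$, so that $g(\infty)=T\lambda/\ell$ by (8). As $|g''(x)|\le2g'(x)/x$, Taylor's formula yields
$$g(z_{k+1})-g(z_k)\ge1-C\delta+g'(z_k)\xi_k-Cg'(z_k)\xi_k^2/z_k.$$

Now use $v(z)^2\ge2b\kappa\ell^3z$. The stopped martingale $\sum g'(z_k)\xi_k$ has variance $O(\lambda^2/\ell^4)$. The stopped sum of the terms $g'(z_k)\xi_k^2/z_k$ has mean $O(\lambda/\ell^{5/2})$. Both are therefore uniformly negligible, in $Q_i$-probability, compared with $g(1/2)-g(1/4)\ge\lambda/(C\ell^{3/2})$. Outside an event of $Q_i$-probability $o(1)$, we conclude that on $\Omega$
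$$g(z_k)\ge g(1/4)+(1-C\delta)k\tag{13}$$
up to and including the stopping time. In particular, the line does not fall below $1/4$.

Since $c=sv-\kappa\ell^3$ is decreasing, (13) and (8) give
$$\sum_k\frac{c(z_k)}\lambda\le(1+C\delta)\int_0^\infty\frac cv\,dx+o(1)=(1+C\delta)I\log n+o(1).$$
The martingale part of $\log L_i$ has variance $O(\log n)$. For small $\delta$, therefore, the product does not reach $n^{1-2\gamma}$ either, outside an event of $Q_i$-probability $o(1)$.

Because $g\le T\lambda/\ell$, (13) now forces $z_k>\delta\lambda$ by round $(1+C\delta)T\lambda/\ell$. The line survives to generation $k_1$, so for small $\delta$ (H2) gives $\tau\le k_1$, contradicting $\Omega$. Thus $Q_i(\Omega)\to0$ uniformly in $i$, and (12) gives $P(\Omega)\to0$.

Together with Section B.3, this proves $\tau/k_*\to1$. Lemma 4 then gives the second assertion of Theorem 1.

### B.5 Collapse after $\tau$

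All statements in this subsection hold w.h.p. Put $H=M_\tau\vee\lambda\le\lambda^{26}$. In round $\tau$ we have $\lambda/2\le\theta\le\max_id_i\le H^3$ and $\hat M>H^{25}$. The eigenvalue equation shows that the vertex attaining $\hat M$ has at least $\theta$ neighbors, each with estimate at least $\hat M/\theta\ge H^{22}$. At least one of them is resampled.

Write $X_j=\sqrt\rho\,x_j^{\tau+1}$, $\Lambda=\sum_jX_j^2$ and $U=\sum_jX_j$. The conditional mean of $\Lambda$ is $\theta$, so $\Lambda\le H^4$ and $U^2\le nH^4$. If $U^2\le n/H$, then $A_{\tau+1}$ already has $o(n)$ edges.

Otherwise, put $t=\sqrt\rho H^{22}$. Using $\min(1,y)\ge y-y^2$, some vertex has expected degree at least
$$tU-t^2\Lambda-1\ge H^{21.5}-2.$$
The Perron pair $(\theta^+,u^+)$ of $A_{\tau+1}$ therefore has $\theta^+\ge H^{10}$. Its degree vector $\mathbf d$ satisfies $E\|\mathbf d\|^2\le(1+\Lambda)U^2\le2nH^8$. Summing the eigenvalue equation gives $\theta^+\|u^+\|_1=\mathbf d^Tu^+\le\|\mathbf d\|$. Hence
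$$\Big(\sqrt\rho\sum_j\hat x_j^{\tau+1}\Big)^2=\theta^+\|u^+\|_1^2\le\frac{\|\mathbf d\|^2}{\theta^+}\le\frac nH.$$
Resampling preserves the mean of the sum of the positions, so $A_{\tau+2}$ has $o(n)$ edges.

Finally, an isolated vertex has estimate zero, and all its children are isolated. Thus $N_k$ is a nonnegative supermartingale. Once it is $o(n)$, the maximal inequality keeps it $o(n)$ forever. This proves Theorem 1. ∎

### B.6 Proof of Proposition 1

Suppose that the mean position lies in $[a/2,2a]$ and $M\le\lambda^3$. By (1), w.o.p. the rescaled degree estimate is $\hat x_i=(1+O(n^{-1/3}))Z_i$, where $Z_i=x_id_i/Ed_i$, taken as zero if $x_i=0$. This variable has mean $x_i$ and variance at most $Cx_i/\lambda$.

Also $\sqrt{\hat x_i}\le\sqrt{x_i}+1$ w.o.p., so $M\le\lambda^3$ persists for $\lambda$ rounds. The mean squared displacement from the founders increases by at most $C/\lambda$ per round in conditional expectation. By the maximal inequality it stays $o(1)$ for $o(\lambda)$ rounds. Bound (10) holds on this time range too, so $d_1(\mu_k,F)$ stays $o(1)$. In particular, the mean position does not leave $[a/2,2a]$. ∎

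## Appendix C. Proofs of Theorem 2 and Corollary 1

In this appendix, constants may depend on $d$ and $\delta$.

**Lemma 5.** *Let the rows $x_i$ of $X$ have empirical distribution $\mu\in\mathcal D_\delta$, and let $N=A-EA$. Then*
$$\hat x_i=x_i+\xi_i+r_i,\qquad\xi_i=n^{-1}\Delta^{-1}(NX)_i,$$
*where $r_i=O(1/n)$ in every $L^p$, and $n^{-1}\sum_i\|nEr_i-\psi(x_i,\mu)\|^2\le C/n$.*

*Proof.* Write $A=XX^T+\tilde N$, where $\tilde N=N-D$ and $D=\operatorname{diag}(\|x_i\|^2)$. We work on the event $\|\tilde N\|\le C\sqrt n$. Its complement has exponentially small probability and contributes negligibly, because all quantities are polynomially bounded. Orders of magnitude below hold in every $L^p$.

On this event, $\hat X\hat X^T$ is the best rank-$d$ approximation of $A$, so $\|\hat X\hat X^T-XX^T\|_F\le C\sqrt n$. For optimally aligned factors, $H=\hat X-X$ satisfies
$$\|H\|_F\le C\|\hat X\hat X^T-XX^T\|_F/\sigma_{\min}(X)$$
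(Tu et al., 2016, Lemma 5.4). Thus $\|H\|_F\le C$. Alignment also makes $G=X^TH/n$ symmetric.

Put $\hat\Delta=\hat X^T\hat X/n=\Delta+2G+H^TH/n$. The identity $A\hat X=n\hat X\hat\Delta$ becomes
$$H\hat\Delta=\tilde N\hat X/n-X(G+H^TH/n).\tag{14}$$
Multiplying by $X^T$ gives
$$n(G\hat\Delta+\Delta G)=X^T\tilde NX/n+X^T\tilde NH/n-\Delta H^TH.\tag{15}$$
The right side is $O(1)$, so $G$ and $\hat\Delta-\Delta$ are $O(1/n)$. Then (14) gives
$$\|H-NX\Delta^{-1}/n\|_F=O(n^{-1/2}).\tag{16}$$
Substituting this back into (14), we obtain
$$nr_i=\Delta^{-1}\Big[\Delta^{-1}(N^2X)_i/n-\|x_i\|^2x_i-(nG+H^TH)x_i\Big]+e_i,\qquad\sum_i\|e_i\|^2=O(1).$$

Now
$$(N^2X)_i=x_i\sum_jN_{ij}^2+\sum_jN_{ij}\sum_{l\ne i}N_{jl}x_l.$$
Conditioning on the edges not at $i$ shows that the second sum is centered and $O(n)$. So $r_i=O(1/n)$, and $E(N^2X)_i/n=q(x_i)x_i+O(1/n)$. By (16), $EH^TH=\Delta^{-1}V\Delta^{-1}+O(n^{-1/2})$, and the last two terms of (15) cancel up to $O(n^{-1/2})$. Taking expectations in (15) gives $nEG=-\Gamma+O(n^{-1/2})$. These three means yield $\psi$. ∎

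*Proof of Theorem 2.* Before $\zeta$, put $\eta_i=\sigma(x_i,\mu_k)^{-1}\xi_i$. From $\zeta$ onward, let the $\eta_i$ be independent $\mathcal N(0,I/n)$ vectors and set $r_i=\psi(x_i,\mu_k)/n$. In both periods,
$$\hat x_i=x_i+\sigma(x_i,\mu_k)\eta_i+r_i.$$
Given the past, $\eta_i$ is centered, has covariance $I/n+O(n^{-2})$, and is $O(n^{-1/2})$ in every $L^p$. Two rows of $N$ share only one variable, so cross-covariances are $O(n^{-2})$.

*Exit time.* We adapt the genealogical chaining of Dawson et al. (1989). We may assume $t\le1$. Given the genealogy, Burkholder's inequality bounds the sixth moment of the displacement along a line during $m\le n$ rounds by $C(m/n)^3$.

The expected number of vertices having descendants $m-1$ generations later is at most $Cn/m$. Indeed, $j$ vertices have on average at most $j-j(j-1)/(3n)$ distinct parents, and Jensen's inequality lets us iterate this bound.

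For a line ending at generation $k$, the points $2^j(\lfloor(k+1)/2^j\rfloor-1)_+$, $j\ge0$, split $[0,k]$ into dyadic intervals, at most two of each length. An interval of length $m$ is followed by at least $m-1$ further generations. Over all lines ending by $nt$, the expected number of distinct segments of length $m$ used is thus at most $C(nt/m)(n/m)$. The largest displacement from a founder therefore has $L^6$ norm at most
$$C\sum_{m=2^j\le nt}\Big[\frac{nt}m\cdot\frac nm\cdot\Big(\frac mn\Big)^3\Big]^{1/6}\le Ct^{1/3}.$$
By Doob's inequality, the second-moment matrix of the founders stays within $O(\sqrt{t+1/n})$ of that of $F$ in $L^2$. Since $F\in\mathcal D_{2\delta}$, Markov's inequality proves part 1.

*Tightness and limit points.* Let $f$ be smooth and compactly supported, and let $\hat\mu_k$ be the empirical distribution of the estimates. By Taylor's formula and Lemma 5, $\hat\mu_k(f)-\mu_k(f)$ has conditional mean $\mu_k(\mathcal L_{\mu_k}f)/n+O(n^{-3/2})$. Its conditional second moment is $O(n^{-2})$, by the bound on cross-covariances.

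The resampling increment $\mu_{k+1}(f)-\hat\mu_k(f)$ is centered, with variance $\operatorname{Var}_{\hat\mu_k}(f)/n$ and fourth moment $O(n^{-2})$. The maximal inequality applied to $\mu_k(\|x\|^2)$ gives compact containment. Hence the rescaled processes are tight, and every limit point is continuous and satisfies the martingale property of Section 2.3.

*Convergence of the whole sequence.* Fix $h>0$ and divide the rounds into blocks of length $\lfloor nh\rfloor$. Construct positions $y_i^k$, with empirical distributions $\nu_k$, from the same initial state, genealogy and noise, using
$$\hat y_i=y_i+\psi(y_i,\nu_{k'})/n+\sigma(y_i,\nu_{k'})\eta_i,$$
where $k'$ is the start of the current block. The preceding argument applies to $\nu$. On each block, conditionally on the past, its limit points have a fixed mutation operator. By the uniqueness stated in Section 2.3, $(\nu_{\lfloor nt\rfloor})$ converges in law.

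Let $D_k=n^{-1}\sum_i\|x_i^k-y_i^k\|^2$. The coefficients and truncated monomials are Lipschitz, so Lemma 5 gives
$$E[D_{k+1}\mid\mathcal F_k]\le D_k+\frac Cn\Big(D_k+\|m(\nu_k)-m(\nu_{k'})\|^2+\frac1n\Big).$$
The increment bounds above give $E\|m(\nu_k)-m(\nu_{k'})\|^2\le Ch$ for $h\le1$. By the maximal inequality,
$$P\Big(\max_{k\le nt}D_k>\epsilon\Big)\le C_t(h+1/n)/\epsilon.$$
Letting $h\to0$ shows that all limit points of $(\mu_{\lfloor nt\rfloor})$ have the same law. ∎

*Proof of Corollary 1.* If $k_n=o(n)$, then $\zeta>k_n$ w.h.p. The supports up to $k_n$ then lie in the unit ball, and continuity of the limit at zero gives the first claim.

For the converse, let $\bar x(\mu)$ be the mean of $\mu$. The function $\|\bar x(\mu)\|$ is 1-Lipschitz for $\mathring d_1$. Compute it with the truncated coordinate functions, which changes nothing before $\zeta$. In the limit process, $\|\bar x\|^2$ has quadratic variation with initial rate $4\operatorname{Var}_F(x^T\bar x(F))>0$. It is therefore almost surely nonconstant on every interval $[0,t]$. If $\limsup k_n/n>0$, choose $t$ below this value and so small that $Ct^{1/3}<1/2$. Theorem 2 then rules out convergence of $\max_{k\le k_n}\mathring d_1(\mu_k,F)$ to zero. ∎
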